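# The Trade-off Between Orthogonality and Sensor-Fault Detectability in Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonality is imposed on nonnegative matrix factorization (NMF) to remove redundancy from the basis, but redundancy is what allows a residual to expose a faulty sensor. This article quantifies the conflict. Consider a nonnegative $m\times r$ basis of full column rank with unit columns, and require every fault on at most $k$ sensors to leave at least a fraction $\delta$ of its energy in the squared prediction error. We prove, for all sizes, that the overlap of the basis is at least an explicit function $\Omega(\kappa,\delta)$, where $\kappa=kr/m$. For every fixed $\delta\in(0,1)$, this bound is asymptotically attained whenever $r/m\to0$ and $k/m\to0$. In particular, for $\kappa\ge9/5$ the overlap is at least $(\sqrt\kappa+\sqrt{\kappa-1})^2\delta$. For the detection of a single faulty sensor, the least overlap is found to first order in $\delta$ for all $r<m$. The same is done for its isolation when $r\le\binom{m-r}{2}$.**

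***Index Terms*—Analytical redundancy, fault detection (FD), nonnegative matrix factorization (NMF), orthogonality constraint, squared prediction error (SPE).**

## I. INTRODUCTION

Data-driven fault detection (FD) learns a low-dimensional description of normal operation and raises an alarm when a sample departs from it. A faulty sensor is exposed because its reading disagrees with what the other sensors predict. This principle is known as analytical redundancy [1], and the squared prediction error (SPE) is its usual implementation [2].

Nonnegative matrix factorization (NMF) provides descriptions that are easy to interpret [3], particularly when the basis vectors are also orthogonal and hence have disjoint supports [4]. Approximation algorithms [5], [6] and exact penalty methods [7] are available for this constraint, and soft versions of it are in use [8]. Zhang et al. [9] brought it to FD in the structured joint sparse orthogonal NMF (SJSONMF) model. They compared bases by an overlap index, $\mathrm{Ortho}(\mathbf W)$, and linked good detection to the removal of redundancy.

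These two roles of redundancy suggest a question: *how small can $\mathrm{Ortho}(\mathbf W)$ be if SPE must respond to every fault on a few sensors?* To our knowledge, it has not been studied.

The sensitivity involved is classical. Dunia and Qin [2] measured detectability by projecting faults onto the residual space, and Kosut et al. [10] considered sparse attacks of least residual energy. In geometry, a subspace with high sensitivity is called spread [11]. Such subspaces exist by the work of Kashin [12], and each has an orthonormal basis, so there is no trade-off when signs are allowed. Coding theory determines how many nonzero entries a generator of a maximum distance separable code needs [13]. This does not bound the overlap, because those entries may be arbitrarily small.

The closest bound that we can extract from standard results is the following. The squared error of the best $k$-term approximation of $\mathbf w$ is at most $\|\mathbf w\|_1^2/(4k)$ [14, Th. 2.5]. With the Cauchy–Schwarz inequality, this gives $\mathrm{Ortho}(\mathbf W)\ge4\kappa\delta-1$, where $\delta$ is the sensitivity to faults on $k$ of the $m$ sensors, $r$ is the rank, and $\kappa=kr/m$. This estimate is empty for $\delta\le1/(4\kappa)$, so it misses the loss of sensitivity as a basis approaches orthogonality.

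This article makes the following contributions for nonnegative bases of full column rank with unit columns.

1) It proves a lower bound $\Omega(\kappa,\delta)$ on the overlap for all $m$, $r$, and $k$, and evaluates it in closed form in several ranges.
2) It constructs bases that attain the bound asymptotically, for each fixed $\delta$, whenever $r$ and $k$ are $o(m)$.
3) It finds the first-order cost of detecting one faulty sensor for all $r<m$, and of isolating it when $r\le\binom{m-r}2$.
4) It shows that, for positive data, the row sparsity constraint of SJSONMF hides sensors from SPE at every global minimizer.

*Notation:* The $j$th column of $\mathbf W$ is $\mathbf w_j$. The vector of ones is $\mathbf e$, and $\mathbf e_i$ is the $i$th coordinate vector. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. The restriction of $\mathbf x$ to an index set $S$ is $\mathbf x_S$. Finally,
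$$\mathrm{tail}_k(\mathbf x)=\min_{|S|\le k}\|\mathbf x_{S^c}\|^2,\qquad \mathrm{ov}(\mathbf x)=\sum_{j\ne l}x_jx_l,$$
where the sum runs over ordered pairs.

## II. PRELIMINARY AND PROBLEM STRUCTURE

### A. NMF-Based Monitoring

For data $\mathbf X\in\mathbb R_+^{m\times n}$, a graph Laplacian $\mathbf L$, $\lambda\ge0$, and $1\le s\le r\le m$, the SJSONMF model [9] is
$$\begin{aligned}\min_{\mathbf W,\mathbf H}\ &\tfrac12\|\mathbf X-\mathbf{WH}\|_F^2+\lambda\,\mathrm{tr}(\mathbf{HLH}^T)\\ \text{s.t. }&\mathbf W\in\mathbb R_+^{m\times r},\ \mathbf H\in\mathbb R_+^{r\times n},\ \mathbf W^T\mathbf W=\mathbf I,\ \|\mathbf H\|_{2,0}\le s,\end{aligned}\tag{1}$$
where $\|\mathbf H\|_{2,0}$ counts nonzero rows. For any basis $\mathbf W$ of rank $r$, let $\mathbf P=\mathbf W(\mathbf W^T\mathbf W)^{-1}\mathbf W^T$. The SPE of a sample $\mathbf x$ is $\|(\mathbf I-\mathbf P)\mathbf x\|^2$.

### B. Sensitivity and Overlap

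A fault on $k$ sensors adds to the sample a vector $\mathbf f$ with at most $k$ nonzero entries. Define the *sensitivity*
$$\delta_k(\mathbf W)=\min\{\|(\mathbf I-\mathbf P)\mathbf f\|^2:\ \|\mathbf f\|=1,\ \|\mathbf f\|_0\le k\}.\tag{2}$$
Every single-sensor fault changes the residual if and only if $\delta_1>0$. Distinct single-sensor faults change it differently, and so can be isolated, if and only if $\delta_2>0$.

The quantity (2) also limits other statistics. Suppose that the coefficients have a fixed nondegenerate Gaussian law and that the sensor noise is $N(\mathbf 0,\nu^2\mathbf I)$. The Kullback–Leibler divergence between faulty and normal samples is then $\|(\mathbf I-\mathbf P)\mathbf f\|^2/(2\nu^2)+O(1)$ as $\nu\to0$. Thus, adding the $T^2$ statistic does not change the leading term.

The smallest angle between two subspaces is symmetric in them, so
$$\delta_k(\mathbf W)=\min\{\mathrm{tail}_k(\mathbf x):\ \mathbf x\in\mathrm{range}(\mathbf W),\ \|\mathbf x\|=1\}.\tag{3}$$
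Consequently, $\delta_k$ does not decrease when columns are deleted or zero rows are appended. For a block diagonal matrix, it is the minimum over the blocks.

Let $\mathbb B$ be the set of nonnegative $m\times r$ matrices of rank $r$ with unit columns. On $\mathbb B$, the index in [9, eq. (26)] equals
$$\mathrm{Ortho}(\mathbf W)=\frac1r\sum_{j\ne l}\mathbf w_j^T\mathbf w_l=\frac1r\sum_{i=1}^m\mathrm{ov}(\mathbf W_{i\cdot}).\tag{4}$$
Normalization is necessary, since otherwise rescaling one column drives that index to zero without changing SPE. Our object is
$$\omega^*(m,r,k,\delta)=\inf\{\mathrm{Ortho}(\mathbf W):\ \mathbf W\in\mathbb B,\ \delta_k(\mathbf W)\ge\delta\},\tag{5}$$
where $0<\delta<1$ and $\inf\emptyset=+\infty$.

### C. Exactly Orthogonal Bases

The case of zero overlap is elementary; see Appendix A-A.

*Proposition 1:* Let $1\le r\le m$.

1) The largest value of $\delta_k$ over nonnegative $\mathbf W$ with $\mathbf W^T\mathbf W=\mathbf I$ is $(1-k/\lfloor m/r\rfloor)_+$.
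2) If all entries of $\mathbf X$ are positive, then at every global minimizer of (1), at least $r-s$ columns of $\mathbf W$ are coordinate vectors. Faults on the corresponding sensors do not change SPE.

## III. THE OPTIMAL TRADE-OFF

### A. The Frontier

Put $z_0=\min\{\delta,1-\delta\}$. A *type* is a pair $(t,z)$ with $t\ge1$ an integer and $z_0\le z\le1-\delta$. We write $\gamma=z+\delta$.

Informally, a column of type $(t,z)$ places energy $1-\gamma$ on one private sensor. It spreads the remaining energy $\gamma$ evenly over about $k\gamma/z$ sensors, each shared by $t$ columns. Deleting the private entry and $k$ other entries leaves energy $\delta$. Such a column contributes overlap $(t-1)\gamma$ and uses up about $k\gamma/(tz)$ sensors. This motivates the definition
$$\Omega(\kappa,\delta)=\inf_\pi\left\{\mathbb E_\pi[(t-1)\gamma]:\ \mathbb E_\pi\Big[\frac{\gamma}{tz}\Big]\le\frac1\kappa\right\},\tag{6}$$
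where $\pi$ ranges over finitely supported probability distributions on types. We call $(t-1)\gamma$ the *cost* and $\gamma/(tz)$ the *load* of a type. The function $\Omega$ is finite and convex in $1/\kappa\in(0,\infty)$, and hence continuous in $\kappa$.

Let $\psi$ be the piecewise linear interpolation of $t(t-1)$ at the nonnegative integers:
$$\psi(\tau)=j(2\tau-j-1),\qquad j\le\tau\le j+1.$$
We use the familiar inequality underlying the Dawson–Sankoff bound [15]: for integers $t,j\ge0$,
$$t(t-1)\ge2jt-j(j+1),\tag{7}$$
with equality for $t\in\{j,j+1\}$. The next result is proved in Appendix A-B.

*Proposition 2:* The function $\Omega$ has the following properties.

1) $\Omega(\kappa,\delta)=0$ if and only if $\kappa\le1-\delta$.
2) If $\delta\ge1/2$, then $\Omega(\kappa,\delta)=\psi(\tau)/\tau$ with $\tau=\kappa/(1-\delta)$.
3) If $\kappa\ge9/5$, then $\Omega(\kappa,\delta)\ge(\sqrt\kappa+\sqrt{\kappa-1})^2\delta$. Equality holds when $\delta\le2/5$ and $\kappa=t^2/(2t-1)$ for an integer $t\ge3$.
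4) If $\delta\le1/30$ and $1-\delta\le\kappa\le1.7$, then
$$\Omega(\kappa,\delta)=\frac{2\delta}{\big((1-\delta)^{-1/2}-3^{-1/2}\big)^2}\left(\frac1{1-\delta}-\frac1\kappa\right),$$
and every optimal $\pi$ uses only $t=1$ and $t=3$.

In the range of statement 4), there are too few sensors for disjoint supports, yet sharing sensors in pairs is never optimal in (6). The optimum keeps some columns disjoint and lets the others share sensors three at a time.

### B. Construction of the Basis

By (3), all linear combinations of the columns must have large tails. The following lemma provides suitable patterns and is proved in Appendix B-B.

*Lemma 1:* For each $\varepsilon\in(0,1)$, there are integers $\ell\ge2$ and $K$ with the following property. For all integers $t\ge1$ and $N\ge Kt$, some $\mathbf A\in\{0,1\}^{\ell N\times\ell t}$ with exactly $t$ ones in every row satisfies
$$\|\mathbf{Ax}\|^2\ge(1-\varepsilon)N\|\mathbf x\|^2,\qquad\|(\mathbf{Ax})_S\|^2\le\Big(\frac{|S|}N+\varepsilon\Big)\|\mathbf{Ax}\|^2\tag{8}$$
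for all $\mathbf x$ and all $S$ with $|S|\le N$.

Algorithm 1 assembles these patterns. The proof of Theorem 1 checks that, for the inputs used there, $N\ge Kt$ and at most $m$ rows are needed.

---
**Algorithm 1** Construction of a Basis From a Type Distribution

1: Given $m,r,k,\delta$, a distribution $\pi$, and $\eta\in(0,1)$.

2: Set $\varepsilon=\frac\eta4\min\{\frac12,1-\delta\}$ and take $\ell$ from Lemma 1.

3: **for** each type $(t,z)$ in the support of $\pi$ **do**

4: Set $N=\lceil(1+\eta)k\gamma/z\rceil$, take $\mathbf A$ from Lemma 1, and form
$$\mathbf B=\begin{bmatrix}\sqrt{1-\gamma}\,\mathbf I\\ \sqrt{\gamma/N}\,\mathbf A\end{bmatrix}.\tag{9}$$

5: Normalize the columns of $\mathbf B$ and make $\lceil\pi(t,z)r/(\ell t)\rceil$ copies.

6: **end for**

7: Arrange all copies block diagonally, keep $r$ columns, and append zero rows to reach $m$ rows.

8: Return the resulting matrix $\mathbf W$.

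---

### C. Optimality Analysis

The main result follows. Its proof is in Appendix B.

*Theorem 1:* Write $\kappa=kr/m$.

1) For all positive integers $m,r,k$ and all $\delta\in(0,1)$,
$$\omega^*(m,r,k,\delta)\ge\Omega(\kappa,\delta).$$
2) Fix $\delta\in(0,1)$. Along every sequence with $r/m\to0$ and $k/m\to0$,
$$1+\omega^*(m,r,k,\delta)=(1+o(1))\big(1+\Omega(\kappa,\delta)\big).$$
3) If $r/m\to0$, $k/m\to0$, and $\kappa\to\infty$, then $\omega^*(m,r,k,\delta)=(4+o(1))\kappa\delta$ uniformly in $\delta\in(0,1/2]$.

In particular, every $\mathbf W\in\mathbb B$ satisfies
$$\delta_k(\mathbf W)\le\frac{\mathrm{Ortho}(\mathbf W)}{(\sqrt\kappa+\sqrt{\kappa-1})^2}\qquad\text{whenever }\kappa\ge\tfrac95.\tag{10}$$
This holds for every dataset and every training algorithm. It can also be read as a limit on modeling: if the normal subspace of a plant has high sensitivity, then all its nonnegative bases have large overlap.

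## IV. DETECTION AND ISOLATION OF A SINGLE SENSOR

In small plants, $r$ may be comparable to $m$. By Proposition 1, an exactly orthogonal basis can detect all single-sensor faults only if $r\le m/2$, and isolate them only if $r\le m/3$. The next theorem, proved in Appendix C, gives the cost of passing these limits.

*Theorem 2:* Let $k\in\{1,2\}$ and $q=m-r\ge1$. Put
$$D=\lceil kr/q\rceil,\qquad\Lambda=\frac qr\,\psi\Big(\frac{kr}q\Big).$$

1) If $(D-1)^2(2k+D)\delta\le2$, then $\omega^*(m,r,k,\delta)\ge\Lambda\delta$.
2) If $4kD\delta\le1$, and either $k=1$ or $r\le\binom q2$, then $\omega^*(m,r,k,\delta)\le\Lambda\delta/(1-2kD\delta)$.

Hence, if $k=1$ or $r\le\binom q2$, then $\omega^*(m,r,k,\delta)/\delta\to\Lambda$ as $\delta\to0$.

## V. APPLICATION ON THE BENCHMARK TEP

No new experiments are reported here. For the Tennessee Eastman Process (TEP), Zhang et al. [9] use $m=33$ variables. According to their Table III, a fraction $0.9412$ of the entries of the SJSONMF basis is zero. The average column therefore has about $33\times0.0588\approx1.94$ nonzero entries, so some column has only one. Up to their numerical zero threshold, a bias on that sensor leaves SPE unchanged. This is compatible with their detection rates, because the benchmark faults are process disturbances rather than biases of single sensors.

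The value $0.9412\approx1-1/17$ suggests $r=17$. For $(m,r)=(33,17)$, Theorem 2 gives
$$\omega^*(33,17,1,\delta)\ge\tfrac2{17}\delta\quad(\delta\le\tfrac12),\qquad\omega^*(33,17,2,\delta)\ge\tfrac{40}{17}\delta\quad(\delta\le\tfrac1{14}).$$
Both constants are optimal. At this size, isolation costs twenty times as much overlap as detection, to first order in $\delta$.

## VI. CONCLUSION

The least overlap that a nonnegative basis needs for a prescribed sensitivity to sparse faults has been determined asymptotically when the rank and the number of faulty sensors are small relative to the number of sensors. For single-sensor detection, it has been determined to first order at every rank $r<m$. These results suggest reporting $\delta_1$ and $\delta_2$ together with the overlap of a monitoring basis.

When $r$ or $k$ is proportional to $m$, the lower bound of Theorem 1 remains valid but need not be sharp. Apart from the cases covered by Proposition 1 and Theorem 2, the frontier in that regime is left open.

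## APPENDIX A

### A. Proof of Proposition 1

1) The supports are disjoint, so some column has at most $\lfloor m/r\rfloor$ nonzero entries. Its tail is at most $(1-k/\lfloor m/r\rfloor)_+$, and (3) applies. Columns that are constant on disjoint sets of size $\lfloor m/r\rfloor$ attain this value.

2) On the feasible set, the objective depends on $\mathbf W$ only through $-\langle\mathbf W,\mathbf{XH}^T\rangle$. A minimizer has $\mathbf H\ne\mathbf0$, since $\mathbf W^T\mathbf X>\mathbf0$ and one small positive entry improves on $\mathbf H=\mathbf0$.

Let row $l$ of $\mathbf H$ be nonzero and row $j$ be zero. Suppose that $\mathbf w_j$ is positive at two indices $i\ne i'$. Replace $\mathbf w_j$ by $\mathbf e_{i'}$ and $\mathbf w_l$ by $\sqrt{1-\epsilon^2}\,\mathbf w_l+\epsilon\mathbf e_i$. The new point is feasible, and the objective changes by $-\epsilon(\mathbf{XH}^T)_{il}+O(\epsilon^2)$. This is negative for small $\epsilon>0$, a contradiction. Hence each of the at least $r-s$ zero rows of $\mathbf H$ corresponds to a coordinate column. $\square$

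### B. Proof of Proposition 2

1) The type $(1,1-\delta)$ has cost $0$ and load $1/(1-\delta)$, which is the least load among types with $t=1$. Thus $\Omega=0$ for $\kappa\le1-\delta$. Otherwise, every feasible $\pi$ gives probability at least $1-(1-\delta)/\kappa>0$ to types with $t\ge2$, each of cost at least $\delta$.

2) Here $z=1-\delta$ and $\gamma=1$, so the constraint reads $\mathbb E[1/t]\le1/\tau$. The case $\tau\le1$ is statement 1). Otherwise take $j=\lfloor\tau\rfloor$ and divide (7) by $t$ to obtain
$$\mathbb E[t-1]\ge2j-j(j+1)/\tau=\psi(\tau)/\tau.$$
A mixture of $t=j$ and $t=j+1$ with $\mathbb E[1/t]=1/\tau$ gives equality.

3) For $\theta>0$, let $h(u)=\sqrt{u-1}+\theta/\sqrt u$. By the Cauchy–Schwarz inequality, every type satisfies
$$(t-1)\gamma+\delta\theta^2\frac\gamma{tz}=(\delta+z)\Big(t-1+\frac{\delta\theta^2}{tz}\Big)\ge\delta h(t)^2.\tag{A1}$$
For $t\ge2$, equality holds exactly when $z=\delta\theta/\sqrt{t(t-1)}$. Moreover, $h'(u)$ has the sign of $u^3/(u-1)-\theta^2$, and $u^3/(u-1)$ increases for $u\ge3/2$.

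Write $\kappa=u_0^2/(2u_0-1)$ with real $u_0\ge3$, so that $2u_0-1=(\sqrt\kappa+\sqrt{\kappa-1})^2$. Choose $\theta^2=u_0^3/(u_0-1)$. The minimum of $h$ on $[2,\infty)$ is then $h(u_0)=(2u_0-1)/\sqrt{u_0-1}$. Also $h(1)=\theta\ge h(u_0)$, because
$$u_0^3-(2u_0-1)^2=(u_0-1)(u_0^2-3u_0+1)>0.$$
Averaging (A1) gives
$$\Omega\ge\delta\big(h(u_0)^2-\theta^2/\kappa\big)=(2u_0-1)\delta.$$
If $u_0=t$ is an integer and $\delta\le2/5$, then $(t,\delta t/(t-1))$ is a type with load $1/\kappa$ and cost $(2t-1)\delta$.

4) Choose $\theta=\sqrt2/((1-\delta)^{-1/2}-3^{-1/2})$. Then $3.21<\theta<3.35$ and $h(3)^2=\theta^2/(1-\delta)$. We have $h(2)>h(3)$ because $\theta>3.2>(\sqrt2-1)/(2^{-1/2}-3^{-1/2})$. The function $h$ increases strictly on $[3,\infty)$ because $\theta^2<27/2$. For $t=1$, the left side of (A1) is at least $\delta\theta^2/(1-\delta)$.

Hence the left side of (A1) is at least $\delta\theta^2/(1-\delta)$ for every type, with equality only at $(1,1-\delta)$ and $(3,\delta\theta/\sqrt6)$. Both pairs are types. Their loads are $1/(1-\delta)$ and $(1+\sqrt6/\theta)/3<1/1.7$. A mixture of them therefore has load exactly $1/\kappa$, which proves both claims. $\square$

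## APPENDIX B
## PROOF OF THEOREM 1

### A. The Lower Bound

Let $\mathbf W\in\mathbb B$ satisfy $\delta_k(\mathbf W)\ge\delta$. Define
$$Y_{ij}=\min\{\sqrt k\,W_{ij},\sqrt{1-\delta}\},\qquad\varphi(y)=\frac{y^2}{y^2+\delta}.$$
The function $\varphi$ serves as a soft count of nonzero entries.

*Columns.* Fix $j$, and let $b$ be the $k$th largest entry of $\mathbf w_j$. By (3), $\mathrm{tail}_k(\mathbf w_j)\ge\delta$, so $kb^2\le1-\delta$. Each of the $k$ largest entries has $\varphi(Y_{ij})\ge kb^2/(kb^2+\delta)$. Each other entry has $Y_{ij}=\sqrt kW_{ij}\le\sqrt k\,b$, and hence $\varphi(Y_{ij})\ge kW_{ij}^2/(kb^2+\delta)$. Therefore
$$\sum_i\varphi(Y_{ij})\ge\frac{k\cdot kb^2+k\delta}{kb^2+\delta}=k.\tag{A2}$$

*Rows.* We modify each row $\mathbf y$ of $\mathbf Y$ in two steps.

First, independently replace each entry $y_j<\sqrt{z_0}$ by $\sqrt{z_0}$ with probability $y_j/\sqrt{z_0}$, and by $0$ otherwise. The function $\mathrm{ov}$ is multilinear, so its expectation is unchanged. Since $\varphi(y)/y$ increases on $(0,\sqrt\delta]$ and $z_0\le\delta$, the expectation of $\sum_j\varphi(y_j)$ does not decrease.

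Second, suppose that $t\ge1$ positive entries remain. Replace them all by their geometric mean $\sqrt z$. Then $(t,z)$ is a type. The new overlap $t(t-1)z$ is at most the old one, by the arithmetic–geometric mean inequality applied to the pairwise products. If $\delta\ge1/2$, the positive entries were already equal. If $\delta<1/2$, they were at least $\sqrt\delta$, and on that range $\varphi$ is a concave function of $\ln y$. In both cases $\sum_j\varphi(y_j)$ does not decrease, and its new value is $tz/\gamma$.

*Combination.* Let $\mu(t,z)$ be the expected number of rows that end with type $(t,z)$. This measure has finite support and total mass at most $m$. By (A2) and (4),
$$Z:=\sum\mu(t,z)\frac{tz}\gamma\ge kr,\qquad\sum\mu(t,z)\,t(t-1)z\le kr\,\mathrm{Ortho}(\mathbf W).$$
The probability distribution $\pi(t,z)=\mu(t,z)\,tz/(\gamma Z)$ then satisfies
$$\mathbb E_\pi\Big[\frac\gamma{tz}\Big]\le\frac mZ\le\frac1\kappa,\qquad\mathbb E_\pi[(t-1)\gamma]\le\mathrm{Ortho}(\mathbf W).$$
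This proves statement 1). $\square$

### B. Proof of Lemma 1

We combine a tail estimate for one random row with the standard net argument. Three facts from [16, Lemmas 5.2 and 5.4, Corollary 5.17] are used, for $0<\rho<1/2$.

- The unit sphere in dimension at most $d$ has a $\rho$-net of size at most $(3/\rho)^d$.
- The norm of a symmetric operator is at most $(1-2\rho)^{-1}$ times the largest absolute value of its quadratic form on such a net.
- An average of $M$ independent, identically distributed subexponential variables deviates from its mean by more than $a$ with probability at most $2\exp(-cM)$. Here $c>0$ depends only on $a$ and a bound on the subexponential norm.

Fix $\rho\in(0,1/10)$, and put $d=\ell t$, $M=\ell N$, and $u=1+\rho$. Let the rows of $\mathbf A$ be independent indicator vectors of uniformly random $t$-subsets of $\{1,\dots,d\}$.

*One row.* Let $\mathbf x\perp\mathbf e$ be a unit vector, let $\mathbf a$ be a row, and put $V=\mathbf a^T\mathbf x$. Then
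$$\mathbb EV^2=\frac1\ell-\frac{t(t-1)}{d(d-1)}\in\Big[\frac1\ell-\frac1{\ell^2},\ \frac1\ell\Big],\tag{A3}$$
independently of $\mathbf x$.

Generate $\mathbf a$ by partitioning the indices at random into $t$ groups of size $\ell$ and picking one index uniformly from each group. Condition on the partition. Let $V_G$ be the entry of $\mathbf x$ picked from group $G$ minus the mean of $\mathbf x$ on $G$. The group means sum to zero, so $V=\sum_GV_G$. The $V_G$ are independent and centered, $|V_G|\le1$, and $\sum_G\mathbb EV_G^2\le1/\ell$. Each $V_G$ lies in an interval of length $\sqrt2\|\mathbf x_G\|$.

Hoeffding's inequality therefore gives $\Pr(|V|\ge v)\le2\exp(-v^2)$. Thus $V^2$ and $(|V|-u)_+^2$ are subexponential with an absolute bound on their norms.

For $\alpha>0$, expanding the exponential gives
$$\mathbb E\exp(\pm\alpha V_G)\le1+(\exp\alpha-1-\alpha)\,\mathbb EV_G^2.$$
With $\alpha=\ln\ell$, it follows that $\mathbb E\cosh(\alpha V)\le\exp(1)<3$. Since $(\cosh(\alpha v)-1)/v^2$ increases for $v>0$,
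$$\mathbb E(|V|-u)_+^2\le\frac{2u^2}{\cosh(u\ln\ell)-1}.\tag{A4}$$
The right side is $O(\ell^{-1-\rho})$. Fix $\ell\ge1/\rho$ so large that it is at most $\rho^2/\ell$. This choice does not depend on $t$ or $N$.

*All vectors orthogonal to $\mathbf e$.* Since $M/d=N/t\ge K$, a union bound applies once $K$ is large in terms of $\rho$ and $\ell$. With probability at least $3/4$, every $\mathbf x$ in a $\rho$-net of the unit sphere of $\mathbf e^\perp$ satisfies
$$\big|\|\mathbf{Ax}\|^2-M\,\mathbb EV^2\big|\le\rho N,\qquad\|(|\mathbf{Ax}|-u)_+\|^2\le2\rho^2N,$$
where the operations in the second bound are entrywise. By the second fact and (A3), every unit $\mathbf x\perp\mathbf e$ then satisfies
$$(1-3\rho)N\le\|\mathbf{Ax}\|^2\le2N.\tag{A5}$$
The map $\mathbf x\mapsto\|(|\mathbf{Ax}|-u)_+\|$ is thus $\sqrt{2N}$-Lipschitz on $\mathbf e^\perp$, so it is at most $3\rho\sqrt N$ on the whole unit sphere. For $|S|\le N$, this yields
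$$\|(\mathbf{Ax})_S\|\le u\sqrt{|S|}+3\rho\sqrt N\le\big(\sqrt{|S|/N}+4\rho\big)\sqrt N.\tag{A6}$$

*The direction $\mathbf e$.* Let $\mathbf g$ be the projection of the sum of the rows onto $\mathbf e^\perp$. It is a sum of $M$ independent centered vectors, each of squared norm at most $t$. If $K\ge4/\rho^2$, Markov's inequality gives $\|\mathbf g\|^2\le4Mt\le\rho^2MN$ with probability at least $3/4$. Fix $\mathbf A$ satisfying this bound, (A5), and (A6).

Write an arbitrary vector as $\mathbf x=\mathbf x_0+c\mathbf e$ with $\mathbf x_0\perp\mathbf e$. Put $a_0=\sqrt N\|\mathbf x_0\|$ and $a_1=|c|t\sqrt M$. Then $a_0^2+a_1^2\ge N\|\mathbf x\|^2$. Every row of $\mathbf A$ sums to $t$, so
$$\|\mathbf{Ax}\|^2\ge(1-3\rho)a_0^2-2\rho a_0a_1+a_1^2\ge(1-4\rho)(a_0^2+a_1^2).$$
Using $|S|/M\le\rho$, (A6), and the Cauchy–Schwarz inequality, we also have
$$\|(\mathbf{Ax})_S\|^2\le\Big[\big(\sqrt{|S|/N}+4\rho\big)^2+\rho\Big](a_0^2+a_1^2).$$
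Choosing $\rho$ small in terms of $\varepsilon$ proves (8). $\square$

### C. The Upper Bound

*One block.* Consider (9) with $N\ge Kt$, and note that $N\ge k$. For any $\mathbf x$, put $E=(\gamma/N)\|\mathbf{Ax}\|^2$. By (8),
$$\|\mathbf{Bx}\|^2\le\frac E{\gamma(1-\varepsilon)},\qquad\mathrm{tail}_k(\mathbf{Bx})\ge\Big(1-\frac kN-\varepsilon\Big)E.$$
Every type has $z/\gamma\ge\min\{1/2,1-\delta\}$, so $2\varepsilon\gamma\le\eta z/2$. Hence
$$\delta_k(\mathbf B)\ge\gamma\Big(1-\frac kN-2\varepsilon\Big)\ge\gamma-\frac z{1+\eta}-\frac{\eta z}2\ge\delta.$$
By (8), $\mathbf B$ has full column rank and squared column norms at least $1-\varepsilon$. The off-diagonal entries of $\mathbf B^T\mathbf B$ sum to $\ell t(t-1)\gamma$. After normalization, the block therefore has, per column,
$$\text{overlap at most }\frac{(t-1)\gamma}{1-\varepsilon}\qquad\text{and}\qquad1+\frac Nt\ \text{ rows}.\tag{A7}$$
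By the remarks after (3), Algorithm 1 returns $\mathbf W\in\mathbb B$ with $\delta_k(\mathbf W)\ge\delta$ whenever the blocks fit into $m$ rows.

To prove statement 2), it suffices to consider subsequences on which $\kappa\to\bar\kappa\in[0,\infty]$.

*Case $\bar\kappa<1-\delta$.* Here $k/\lfloor m/r\rfloor\to\bar\kappa$, so Proposition 1 gives $\omega^*=0$ eventually.

*Case $1-\delta\le\bar\kappa<\infty$.* Now $r=\kappa m/k\to\infty$ and $k=\kappa m/r\to\infty$. Put $\kappa'=(1+2\eta)\bar\kappa$. Fix $\pi$ that is feasible in (6) for $\kappa'$ and has cost at most $\Omega(\kappa',\delta)+\eta$. Its support is finite, so eventually $N\ge Kt$ for all its types, and there are only $O(1)$ surplus columns. By (A7), the number of rows used is
$$(1+o(1))(1+\eta)kr\,\mathbb E_\pi\Big[\frac\gamma{tz}\Big]\le(1+o(1))\frac{1+\eta}{1+2\eta}\,m,$$
which is eventually at most $m$. Thus
$$\limsup\omega^*\le\frac{\Omega(\kappa',\delta)+\eta}{1-\varepsilon}.$$
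Let $\eta\to0$, and use the continuity of $\Omega$ and statement 1).

*Case $\bar\kappa=\infty$.* Use the single type with $z=z_0$ and $t=\lceil(1+2\eta)\kappa\gamma/z\rceil$. Then
$$\frac Nt\sim\frac{1+\eta}{1+2\eta}\cdot\frac mr\to\infty,\qquad\frac{\ell t}r=O\Big(\frac km\Big)\to0.$$
Lemma 1 applies, there are $o(r)$ surplus columns, and the blocks eventually fit. By (A7),
$$\omega^*\le(1+o(1))\frac{1+2\eta}{1-\varepsilon}\cdot\frac{\kappa\gamma^2}z.$$
The ratio $\gamma^2/z$ equals $4\delta$ for $\delta\le1/2$ and $1/(1-\delta)$ for $\delta\ge1/2$. As $\eta\to0$, this matches the lower bound from statement 1) and parts 2) and 3) of Proposition 2. Statement 2) follows.

For $\delta\le1/2$, we have $\gamma/z=2$ and $\varepsilon=\eta/8$ in the last case. Hence $\ell$, $N$, $t$, and the error terms do not depend on $\delta$. This proves statement 3). $\square$

*Remark 1:* The private entry in (9) matters when $\delta$ is small. Types without it have $\gamma=1$ and give overlap about $\kappa/(1-\delta)$ for large $\kappa$. For $\delta<1/2$, this exceeds the optimum by the factor $1/(4\delta(1-\delta))$.

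## APPENDIX C
## PROOF OF THEOREM 2

1) If $D=1$, then $\Lambda=0$. Otherwise put $j=D-1\ge1$, and let $\mathbf W\in\mathbb B$ satisfy $\delta_k(\mathbf W)\ge\delta$. In each column select one largest entry, and call it a *peak* if it is at least $j\sqrt\delta$. Give each peak the weight $j(j+1)$. Give every other entry $w$ the weight $2jx$, where $x=\min\{1,w/\sqrt\delta\}$.

*Every column has weight at least $2jk+j(j+1)$.* If the column has no peak, then $x\ge w^2/(j^2\delta)$ for all its entries. Hence $\sum x\ge1/(j^2\delta)\ge k+(j+1)/2$ by the hypothesis.

If the column has a peak, we need $\sum x\ge k$ over the other entries. Any family of entries with $\sum w^2\ge\delta$ has $\sum x\ge1$, which settles $k=1$. For $k=2$, let $x_2>0$ belong to the second largest entry. If $x_2=1$, the same observation applies to the entries after it. If $x_2<1$, those entries have $\sum x\ge\sum x^2/x_2\ge1/x_2$, and $x_2+1/x_2\ge2$.

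*Row $i$ has weight at most $j(j+1)+\mathrm{ov}(\mathbf W_{i\cdot})/\delta$.* Suppose first that the row has no peak. Let $t$ be a sum of independent Bernoulli variables whose means are the values $x$ in the row. Then $\mathbb E[t(t-1)]\le\mathrm{ov}(\mathbf W_{i\cdot})/\delta$, and the claim follows from (7). If the row has $p\ge1$ peaks and its other entries have $\sum x=v$, then
$$\mathrm{ov}(\mathbf W_{i\cdot})/\delta\ge p(p-1)j^2+2pjv\ge(p-1)j(j+1)+2jv,$$
which is again the claim.

Comparing the two counts gives
$$r\,\mathrm{Ortho}(\mathbf W)/\delta\ge2jkr-j(j+1)q=q\,\psi(kr/q).$$

2) Choose $\mathbf A\in\{0,1\}^{q\times r}$ with $k$ ones per column and all row sums in $\{D-1,D\}$. For $k=2$, take the incidence matrix of a simple graph with $q$ vertices and $r$ edges that minimizes the sum of squared degrees. Its degrees differ by at most one, since otherwise an edge could be moved from a vertex of higher degree to one of lower degree.

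Put $b^2=\delta/(1-2kD\delta)\le2\delta$, $a^2=1-kb^2\ge1/2$, and $\beta=b/a$. Define
$$\mathbf W=\begin{bmatrix}a\mathbf I\\ b\mathbf A\end{bmatrix}\in\mathbb B,\qquad\mathbf F=\begin{bmatrix}-\beta\mathbf A&\mathbf I\end{bmatrix}.$$
Then $\mathrm{Ortho}(\mathbf W)=\Lambda b^2$. Since $\mathbf{FW}=\mathbf0$ and $\mathbf F$ has rank $q$, we have $\mathbf I-\mathbf P=\mathbf F^T(\mathbf{FF}^T)^{-1}\mathbf F$. The row and column sums give $\|\mathbf A\|^2\le kD$, so
$$\|(\mathbf I-\mathbf P)\mathbf f\|^2\ge\frac{\|\mathbf{Ff}\|^2}{1+kD\beta^2}\ge(1-kDb^2)\|\mathbf{Ff}\|^2.$$

For $k=1$, each column of $\mathbf F$ has squared norm $\beta^2$ or $1$, and both are at least $b^2$. For $k=2$, the Gram matrix of two columns of $\mathbf F$ is one of
$$\mathbf I,\qquad\beta^2\begin{bmatrix}2&g\\g&2\end{bmatrix},\qquad\begin{bmatrix}2\beta^2&-g\beta\\-g\beta&1\end{bmatrix},\qquad g\in\{0,1\}.$$
The first two have least eigenvalue at least $b^2$. For the third, the least eigenvalue is at least the determinant divided by the trace, which is at least $\beta^2/(1+2\beta^2)=b^2$. In both cases,
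$$\delta_k(\mathbf W)\ge b^2(1-kDb^2)\ge b^2(1-2kD\delta)=\delta.\qquad\square$$
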